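# Dimension-Free Iteration Complexity of Feasible Descent Methods on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feasible descent methods converge linearly on the dual SVM and on related problems that lack strong convexity, but the known rate contains a Hoffman constant. The analysis therefore needs a polyhedral feasible set, and its bound deteriorates with the problem size even on random data. We remove both limitations for a Gaussian matrix $E$. For an arbitrary closed convex function $h$, we prove that with high probability $\frac12\|Ex\|^2+h(x)$ grows quadratically around its minimizer $x^*$. The growth constant depends only on the aspect ratio of $E$ and on $\|Ex^*\|/\|x^*\|$. It is cubic in the latter quantity, and this exponent is optimal. Consequently, when the numbers of instances and features are proportional, cyclic coordinate descent solves the dual SVM in $O(\log(1/\epsilon))$ passes over the data, with a constant independent of the dimension. The same holds for proximal gradient methods on least squares with general norm penalties, including the nuclear norm.

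**Keywords:** error bound, iteration complexity, feasible descent methods, support vector machines, random matrices

## 1. Introduction

This paper studies convex problems of the form

$$\min_{x\in\mathbb R^l}F(x),\qquad F(x)\equiv\tfrac12\|Ex\|^2+h(x),\tag{1}$$

where $E\in\mathbb R^{n\times l}$ and $h$ is any proper closed convex function. Linear terms, constraints, regularizers and further data terms can all be placed in $h$. One example is the dual of L1-loss SVM for label-instance pairs $(y_i,z_i)$:

$$\min_{0\le\alpha_i\le C}\ f(\alpha)\equiv\tfrac12\alpha^\top Q\alpha-\mathbf 1^\top\alpha,\qquad Q_{ij}=y_iy_jz_i^\top z_j,\quad i,j=1,\dots,l.\tag{2}$$

Building on Luo and Tseng (1993), Wang and Lin (2014) proved that feasible descent methods converge linearly from the first iteration on a class of polyhedral problems that includes (2). For cyclic coordinate descent (Hsieh et al., 2008), their bound is $O(\rho^3\theta^2Cl^2\log(1/\epsilon))$ cycles, where $\rho=\|Q\|$ and $\theta$ is a Hoffman constant. This determines the dependence on $\epsilon$. It does not explain why the number of cycles can stay small as the data grow. Even on Gaussian data, the factor before the logarithm has order at least $n^4$ (Section 3.3). Gladin and Ibodova (2026) recently gave sharper certificates for individual instances, and showed that no bound depending only on the Hessian is possible. For non-polyhedral problems, the underlying error bound can fail altogether (Zhou and So, 2017).

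We show that for Gaussian $E$ the Hoffman constant can be replaced by one observable number, the *residual ratio* $\|Ex^*\|/\|x^*\|$. If this ratio is at least $\eta$ and $l=O(n)$, then with high probability

$$F(x)-F(x^*)\ge c\,\eta^3\|x-x^*\|^2$$

in a ball whose radius is a fixed fraction of $\|x^*\|$. Nothing is assumed about $h$ beyond closed convexity. In particular, we need no polyhedrality, separability or strict complementarity.

Dimension-free rates on random data are known in more restricted forms. Agarwal et al. (2012) and Oymak et al. (2018) obtain geometric convergence down to a tolerance set by the statistical error. Xiao and Zhang (2013) and Eghbali and Fazel (2017) reach the exact optimum, but use homotopy methods for decomposable norms in a regime where the iterates stay sparse or of low rank. The closest results concern the Lasso with a Gaussian design. There, curvature at the solution is obtained by counting nearly active coordinates and taking a union bound over supports (Bayati and Montanari, 2012; Miolane and Montanari, 2021; Celentano, Montanari and Wei, 2023). A general $h$ has no supports to count. Smoothed analyses need less randomness than we do, but pay polynomial factors in the dimension (Anagnostides and Sandholm, 2024); see also Cortild and Cartis (2026). To our knowledge, no earlier dimension-free error bound covers an arbitrary $h$ at all accuracies.

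Our proof uses several existing ideas. Celentano, Fan and Mei (2023) combined the Kac–Rice formula with Gaussian comparison to prove local convexity of a particular smooth function. Asgari et al. (2025) applied Kac–Rice to smooth empirical risks. The concentration of the divergence of a Lipschitz map appears in Bellec and Zhang (2021), and its connection with training and test errors in Bellec (2023). We add two steps. Lemma 4.3 compares the law of the exact solution with a decoupled Gaussian model, losing only a polynomial factor for every $h$. Lemma 4.4 controls that model at all small scales simultaneously.

Section 2 states the main theorems and Section 3 applies them. Section 4 proves the growth bound, and Section 5 derives the error bound and the convergence rate. Section 6 concludes. The appendices contain standard tools and the Kac–Rice inequality.

## 2. Main Results

**Assumption 2.1** *The entries of $E\in\mathbb R^{n\times l}$ are independent $N(0,1/n)$ variables. The function $h$ is proper, closed and convex, and does not depend on $E$.*

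A random $h$ independent of $E$ is covered by conditioning. Throughout,

$$m\equiv\max(l,n),\qquad\Lambda\equiv m/n.$$

**Definition 2.2 (Residual Ratio)** *The residual ratio of $x\ne0$ is $\|Ex\|/\|x\|$.*

For a fixed vector this ratio is close to one. At a solution it measures how far the optimization has adapted to the particular matrix $E$.

**Theorem 2.3 (Dimension-Free Growth)** *There are absolute constants $c_0,c_1>0$ with the following property. Let Assumption 2.1 hold, fix $\eta\in(0,1]$ and $0<s_1\le s_2$, and put*

$$\mu=c_0\eta^3/\Lambda,\qquad\nu=c_0(\eta/\Lambda)^{3/2}.$$

*With probability at least*

$$1-c_1m^{c_1}\bigl(1+\log(s_2/s_1)\bigr)\exp(-c_0\eta^3n/\Lambda),$$

*every solution $x^*$ of (1) with $s_1\le\|x^*\|\le s_2$ and residual ratio at least $\eta$ satisfies*

$$F(x)-F(x^*)\ge\frac\mu2\,\|x-x^*\|\,\min\{\|x-x^*\|,\ \nu\|x^*\|\},\qquad\forall x\in\mathbb R^l.\tag{3}$$

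In particular, such a solution is unique. The range $[s_1,s_2]$ is a mild restriction, because only the logarithm of $s_2/s_1$ enters the probability. The change to linear growth at large distances is necessary, as the Lasso with $l>n$ shows.

To state the algorithmic consequence, split $F=f+\psi$. Here $f$ is convex with $\rho$-Lipschitz gradient and $\psi$ is closed and convex. Write

$$\operatorname{prox}_\psi(p)\equiv\arg\min_x\ \tfrac12\|x-p\|^2+\psi(x),\qquad\nabla^+F(x)\equiv x-\operatorname{prox}_\psi(x-\nabla f(x)).$$

**Definition 2.4 (Feasible Descent Methods)** *A feasible descent method with parameters $\underline\omega,\gamma>0$ and $\beta\ge0$ produces iterates in the domain of $F$ such that*

$$x^{r+1}=\operatorname{prox}_{\omega_r\psi}\bigl(x^r-\omega_r\nabla f(x^r)+e^r\bigr),\qquad\omega_r\ge\underline\omega,$$

$$\|e^r\|\le\beta\|x^r-x^{r+1}\|,\qquad F(x^r)-F(x^{r+1})\ge\gamma\|x^r-x^{r+1}\|^2.$$

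When $\psi$ is the indicator of a convex set, this is the class studied by Luo and Tseng (1993) and Wang and Lin (2014).

**Theorem 2.5 (Global Error Bound and Linear Convergence)** *Suppose (3) holds with $x^*\neq0$, and write $F^*=F(x^*)$. Let $R\ge\nu\|x^*\|$ bound $\|x-x^*\|$ on the level set $\{F\le F(x^0)\}$, and put $\mu_R=\mu\nu\|x^*\|/R$. On this level set,*

$$\|x-x^*\|\le\Bigl(1+\frac{2(1+\rho)}{\mu_R}\Bigr)\|\nabla^+F(x)\|.$$

*Moreover, every feasible descent method started at $x^0$ satisfies*

$$F(x^{r+1})-F^*\le\frac{\phi}{\phi+\gamma}\bigl(F(x^r)-F^*\bigr),\quad\forall r\ge0,\qquad\phi=\frac2{\mu_R}\Bigl(\rho+\frac{1+\beta}{\underline\omega}\Bigr)^2.$$

By (3), one may always take $R=\max\{\nu\|x^*\|,\ 2(F(x^0)-F^*)/(\mu\nu\|x^*\|)\}$.

## 3. Examples: SVM and Regularized Least Squares

In the next two examples we bound the residual ratio in advance. The resulting rates involve no assumption on the solution.

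### 3.1 Cyclic Coordinate Descent Methods for Dual SVM Problems

**Assumption 3.1** *The instances $z_i=(\bar z_i,\tilde z_i)\in\mathbb R^d\times\mathbb R^n$ are independent $N(0,I/n)$ vectors. The labels $y_i\in\{\pm1\}$ are arbitrary, provided that the family $(\bar z_i,y_i)_{i\le l}$ is independent of $(\tilde z_i)_{i\le l}$.*

After a rotation, this covers labels generated by a linear classifier, with or without label noise. It also covers any nonlinear rule that uses $d$ directions. The data need not be separable.

**Corollary 3.2** *For every $\Lambda_0\ge1$ there is $c>0$ such that the following holds under Assumption 3.1 whenever $l\le\Lambda_0n$ and $d\le cn$. For each $C>0$, with probability at least $1-c^{-1}n^{1/c}\exp(-cn/(1+C)^3)$, exact cyclic coordinate descent on (2) satisfies*

$$f(\alpha^{r+1})-f^*\le\bigl(1-c(1+C)^{-11/2}\bigr)\bigl(f(\alpha^r)-f^*\bigr)$$

*for every cycle $r$ and every feasible starting point.*

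For fixed $C$ and $\Lambda_0$, relative accuracy $\epsilon$ therefore costs $O(l\,n\log(1/\epsilon))$ operations. This is linear in the size of the data.

**Proof** Constants in this proof depend only on $\Lambda_0$. We may assume that $n$ is large and $d\le n$. Each event used below, apart from that of Theorem 2.3, fails with probability $e^{-\Omega(n)}$.

Let $E$ have columns $y_i\tilde z_i$ and let $\bar E$ have columns $y_i\bar z_i$. Conditionally on $(\bar z_i,y_i)_i$, Assumption 2.1 holds with $h(\alpha)=\frac12\|\bar E\alpha\|^2-\mathbf 1^\top\alpha$ on the box and $h=\infty$ elsewhere.

*Parameters of the method.* Standard Gaussian bounds give $\|E\|^2\le\|Q\|\le\rho_0$ for a constant $\rho_0$, and $Q_{ii}\ge1/2$ for all $i$. Let $L$ be the lower triangular part of $Q$, including the diagonal. By Lemma A.5, $\|L\|=O(1)$.

Just after coordinate $i$ is updated, its partial derivative is the $i$th entry of $\nabla f(\alpha^r)+L(\alpha^{r+1}-\alpha^r)$. Coordinatewise optimality therefore gives Definition 2.4 with

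$$\omega_r=1,\qquad e^r=(I-L)(\alpha^{r+1}-\alpha^r),\qquad\beta=1+\|L\|,\qquad\gamma=1/4.$$

*Norm of a solution.* For $a=\min(C,1/\rho_0)$ we have $-\sqrt l\,\|\alpha^*\|\le f^*\le f(a\mathbf 1)\le-al/2$. Hence

$$a\sqrt l/2\le\|\alpha^*\|\le C\sqrt l.\tag{4}$$

*Residual ratio.* Let $j=\lfloor bn\rfloor$ for a small constant $b$, and require $d<j$. Consider the subspaces spanned by at most $2j$ coordinate vectors together with the indicator vector of a set $\{i:y_i\bar z_i^\top\bar w<1\}$, where $\bar w\in\mathbb R^d$.

By Sauer's lemma there are at most $(e\Lambda_0n/2j)^{4j}$ such subspaces. For small $b$, this number is at most $e^{n/64}$ and the dimensions are at most $n/16$. The subspaces do not depend on $E$. Lemma A.1 and a union bound give $\|E\alpha\|\ge\|\alpha\|/2$ on all of them.

For $t\le1/2$, each set $\{\bar z:1-t\le|\bar z^\top\bar w|\le1+t\}$ has Gaussian measure at most $2t$. These sets form a class of VC dimension $O(d+1)$. By the VC uniform deviation bound and the bounded differences inequality (Vershynin, 2018), each of them contains at most $2tl+O(\sqrt{(d+1)l})+j/2$ of the $\bar z_i$. Choose $t$ and $c$ so that this is at most $j$.

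Now let $w=E\alpha^*$ and $\bar w=\bar E\alpha^*$, so that $\nabla_if(\alpha^*)=y_i\bar z_i^\top\bar w-1+y_i\tilde z_i^\top w$. There are two cases.

- If $\|w\|^2\le t^2j/\rho_0$, at most $j$ indices have $|\tilde z_i^\top w|>t$. Outside at most $2j$ indices, $\nabla_if(\alpha^*)$ is then nonzero and has the sign of $y_i\bar z_i^\top\bar w-1$. This sign determines $\alpha_i^*\in\{0,C\}$. Thus $\alpha^*$ lies in one of the subspaces, and its residual ratio is at least $1/2$.
- If $\|w\|^2>t^2j/\rho_0$, then (4) shows that the residual ratio is $\Omega(1/C)$.

Apply Theorem 2.3 with $\eta=\Omega(1/(1+C))$ and the range (4). Then apply Theorem 2.5 with $R=C\sqrt l$, for which $\mu_R=\Omega((1+C)^{-11/2})$. The factor $\log(s_2/s_1)$ is absorbed in the stated probability, which is vacuous when $(1+C)^3>n$. ∎

### 3.2 Proximal Gradient Methods for Regularized Least Squares

Let $y=Ax_0+\sigma\varepsilon$, where $\sigma>0$ and the entries of $A\in\mathbb R^{n\times(l-1)}$ and $\varepsilon\in\mathbb R^n$ are independent $N(0,1/n)$ variables. Consider

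$$\min_x\ \tfrac12\|Ax-y\|^2+\psi(x).\tag{5}$$

This is problem (1) in the variable $X=(x-x_0,\sigma)$ with $E=[A,\,-\varepsilon]$. The function $h$ contains $\psi$ and fixes the last coordinate.

Here $\|EX\|^2$ is the training error, and $\|X\|^2$ is the expected error on a fresh data set of the same size. Thus, for every convex penalty, Theorem 2.3 bounds the inverse growth constant by a multiple of

$$\Lambda\left(\frac{\text{test error}}{\text{training error}}\right)^{3/2}.$$

In this model, severe ill-conditioning at the solution requires severe overfitting. Rows with covariance $\Sigma/n$, $\Sigma\succ0$, are handled by substituting $\Sigma^{1/2}x$ for $x$, which gives growth in the $\Sigma$-norm.

For a norm penalty the ratio can be bounded in advance. Define the width of a cone $\mathcal K$ as $w(\mathcal K)=\mathbb E\sup\{\xi^\top u:u\in\mathcal K,\ \|u\|\le1\}$, where $\xi$ is standard Gaussian.

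**Corollary 3.3** *Fix $a,B>0$ and $\Lambda_0\ge1$. Let $\sigma=1$, $\|x_0\|\le B$ and $l\le\Lambda_0n$. Let $\psi$ be any norm for which the cone $\mathcal K=\{u:\psi(u)\le a\|u\|\}$ satisfies*

$$w(\mathcal K)\le\frac{\sqrt n}{4(1+B)}.\tag{6}$$

*With probability at least $1-c^{-1}e^{-cn}$, the proximal gradient method on (5), started at $0$ with step $1/(16\Lambda_0)$, multiplies the objective gap by at most $1-c$ in every iteration. The constant $c>0$ depends only on $a$, $B$ and $\Lambda_0$.*

**Proof** Let $\mathcal K'$ be the cone generated by $\{(x-x_0,1):x\in\mathcal K\}$. A vector in $\mathcal K'$ of norm at most one has the form $(u,0)+s(-x_0,1)$ with $s\in[0,1]$, $u\in\mathcal K$ and $\|u\|\le1+B$. So $w(\mathcal K')\le\sqrt n/2$ for large $n$. By Lemmas A.1 and A.2 we may assume that

$$\|E\|\le4\sqrt{\Lambda_0},\qquad\|Au\|\ge\|u\|/4\ \text{ on }\mathcal K,\qquad\|EX\|\ge\|X\|/4\ \text{ on }\mathcal K'.$$

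In particular $\|y\|=O(1)$. On the initial level set, $\psi(x)\le\|y\|^2/2$ and $\|Ax\|\le2\|y\|$. Hence $\|x\|\le8\|y\|$ if $x\in\mathcal K$, and $\|x\|\le\|y\|^2/(2a)$ otherwise. The level set thus has radius $O(1)$, and $1\le\|X^*\|=O(1)$.

If $x^*\in\mathcal K$, the residual ratio is at least $1/4$. Otherwise, the subgradient $v=-A^\top(Ax^*-y)$ of $\psi$ at $x^*$ satisfies $v^\top x^*=\psi(x^*)>a\|x^*\|$. This gives $\|Ax^*-y\|\ge a/(4\sqrt{\Lambda_0})$, so the ratio is again bounded below by a constant.

Theorems 2.3 and 2.5 now apply with $\beta=0$ and $\gamma=8\Lambda_0$. ∎

Condition (6) says that the penalty is not negligible. It holds for small $a$ whenever the dual norm satisfies $\mathbb E\,\psi^\circ(\xi)=O(\sqrt n)$. An example is the nuclear norm $\lambda\|\cdot\|_*/\sqrt d$ on $d\times d$ matrices, for any fixed $\lambda>0$. The condition also holds for $\lambda\|\cdot\|_1/\sqrt l$, because then

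$$w(\mathcal K)\le\sqrt l\,\Bigl(at/\lambda+\sqrt{\mathbb E(|\xi_1|-t)_+^2}\Bigr)\qquad\text{for every }t>0.$$

No sparsity or rank assumption on $x_0$ is needed.

### 3.3 Quantity of the Convergence Rate

We first compare with the Hoffman constant. Under Assumption 3.1 with $l\ge n+d$, let $Z_S$ be a square submatrix of $[y_1z_1,\dots,y_lz_l]$. In the definition of $\theta$ in Wang and Lin (2014), the multipliers of the box constraints can cancel all coordinates outside $S$. Hence $\theta\ge1/\sigma_{\min}(Z_S)$, which has order $n$ (Edelman, 1988). For fixed $C$, their factor $\rho^3\theta^2Cl^2$ therefore has order at least $n^4$. Corollary 3.2 replaces it by a constant.

Next we show that the cubic dependence in Theorem 2.3 is optimal.

**Proposition 3.4** *Let $l=4n$ and fix $a\in(0,1/4]$. There is a convex $h$ such that, with probability tending to one as $n\to\infty$, a solution of (1) has residual ratio $\Theta(a)$ and the Hessian of $F$ there has an eigenvalue $O(a^3)$.*

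**Proof** Take $h(x)=\lambda\|x\|-b^\top x$ with $\|b\|=1$ and $\lambda^2=3/4+a^2$. Put $W=E^\top E$, and let $\Pi_0$ and $\Pi_1$ project onto its kernel and range. With probability tending to one, the nonzero eigenvalues of $W$ lie in $[1/2,10]$ and $\|\Pi_0b\|^2=3/4+o(1)$.

The function $t\mapsto\|t(W+tI)^{-1}b\|^2$ increases from $\|\Pi_0b\|^2$ to $1$, so it equals $\lambda^2$ at some $t>0$. Then $x^*=(W+tI)^{-1}b$ satisfies $t\|x^*\|=\lambda$ and $\nabla F(x^*)=0$.

We have $\|t\Pi_1x^*\|^2=a^2+o(1)$ and $\|\Pi_1b\|^2=1/4+o(1)$. It follows that $t$, $\|\Pi_1x^*\|/\|x^*\|$ and the residual ratio are all $\Theta(a)$.

The Hessian at $x^*$ is $W+t(I-x^*x^{*\top}/\|x^*\|^2)$. Its Rayleigh quotient at $\Pi_0x^*$ is $t\|\Pi_1x^*\|^2/\|x^*\|^2=\Theta(a^3)$. ∎

## 4. Proof of the Growth Bound

We begin with an outline. Growth fails if $h$ is nearly affine at $x^*$ along a direction that $E$ nearly annihilates. Gordon's inequality could exclude this if $x^*$ were independent of $E$. Lemmas 4.1–4.3 remove the dependence, apart from two directions, at polynomial cost. Lemma 4.4 bounds the size of the set of nearly affine directions, taken over all small scales at once. Lemma 4.5 applies Gordon's inequality and handles the two exceptional directions.

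In this section $O(\cdot)$ hides absolute constants. Put $W=E^\top E$ and $K=4\sqrt\Lambda$. We may assume that $\eta^3n/\Lambda$ exceeds any given absolute constant, since otherwise the theorem is vacuous for large $c_1$. By Lemma A.1, $\|E\|\le K$ except with probability $e^{-2m}$.

On this event, every solution covered by the theorem satisfies

$$s\le\|x^*\|\le(1+1/m)s,\qquad\zeta\le\|Ex^*\|/\|x^*\|\le(1+1/m)\zeta\tag{7}$$

for one of $O(m^3(1+\log(s_2/s_1)))$ deterministic pairs $(s,\zeta)$ with $\zeta\ge\eta$. Fix one pair. Replacing $h(x)$ by $(n/s^2)h(sx/\sqrt n)$ preserves both the residual ratio and (3). We may therefore assume $s=\sqrt n$.

Let $P=\operatorname{prox}_{h/\zeta}$. For $p\in\mathbb R^l$ write

$$x=P(p),\qquad v=\zeta(p-x),\qquad B_p(u)=h(x+u)-h(x)-v^\top u.$$

Then $v\in\partial h(x)$, so $B_p\ge0$, and every pair $(x,v)$ with $v\in\partial h(x)$ arises from some $p$. The map $P$ is the 1-Lipschitz gradient of a convex function. Thus $D=P'(p)$ exists for almost every $p$, and it is symmetric with $0\preceq D\preceq I$.

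When $x^\top v<0$, also define

$$\hat x=\frac{x}{\|x\|},\qquad\Pi=I-\hat x\hat x^\top,\qquad t=\frac{\sqrt{-x^\top v}}{\|x\|},\qquad q=-\frac{v}{t\|x\|}.$$

These satisfy

$$q^\top\hat x=t,\qquad p=\|x\|\bigl(\hat x-(t/\zeta)q\bigr).\tag{8}$$

Optimality means $Wx+v=0$. In that case $t$ is the residual ratio, $\|q\|\le\|E\|$, and

$$F(x+u)-F(x)=\tfrac12u^\top Wu+B_p(u).\tag{9}$$

When $\|E\|\le K$, a solution satisfying (7) therefore corresponds to a point of the deterministic set

$$\mathcal P=\bigl\{p:\ x^\top v<0,\ \ \sqrt n\le\|x\|\le(1+\tfrac1m)\sqrt n,\ \ \zeta\le t\le(1+\tfrac1m)\zeta,\ \ \|q\|\le K\bigr\}.$$

Put $k=(1-\eta)n+3\le n$. For $p\in\mathcal P$, (8) gives

$$\|x\|\le\tfrac32\sqrt n,\qquad\|p\|\le11\sqrt m,\qquad p^\top x\le k,\qquad\|p-\sqrt n(\hat x-q)\|\le13/\sqrt m.\tag{10}$$

Let $G$ be an $(n-1)\times l$ matrix with independent $N(0,1/n)$ entries, and define

$$W_p=qq^\top+\Pi G^\top G\,\Pi,\qquad J_p(M)=\det\bigl(\zeta(I-D)+D^{1/2}MD^{1/2}\bigr).$$

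The first lemma is proved in Appendix B.

**Lemma 4.1 (Kac–Rice Inequality)** *For every Borel set $\mathcal B$ of pairs $(p,M)$,*

$$\Pr\{\exists p\in\mathcal P:\ Wx+v=0,\ (p,W)\in\mathcal B\}\le n\int_{\mathcal P}\pi_p\ \mathbb E\bigl[J_p(W_p)\,1_{\mathcal B}(p,W_p)\bigr]\,dp,\tag{11}$$

*where $\pi_p=(2\pi)^{-(l-1)/2}\,t^{\,n-l-1}\exp\bigl(\tfrac n2(1-\|q\|^2)\bigr)$.*

Next we estimate the determinant. Write $\|\cdot\|_{L^2}$ for the root mean square of a random variable.

**Lemma 4.2** *For every $l\times l$ matrix $A\succeq0$ and every $t>0$,*

$$\bigl\|\det\bigl(A+(1+\tfrac1n)G^\top G\bigr)\bigr\|_{L^2}\le e^2\sqrt n\;t^{-n}e^{n(t-1)}\det(A+tI).$$

**Proof** By rotation invariance, assume that $A$ is diagonal. The determinant on the left equals

$$\sum_S(1+1/n)^{|S|}\det(G_S^\top G_S)\prod_{i\notin S}A_{ii},$$

where $G_S$ consists of the columns in $S$. Terms with $|S|\ge n$ vanish.

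If $|S|=j<n$, then $n^j\det(G_S^\top G_S)$ is a product of independent $\chi^2$ variables with $n-1,\dots,n-j$ degrees of freedom. Since $\mathbb E(\chi_i^2)^2=i(i+2)\le(i+1)^2$,

$$\|\det(G_S^\top G_S)\|_{L^2}\le\frac{n!}{(n-j)!\,n^j}=t^j\,\frac{n!}{(nt)^n}\,\frac{(nt)^{n-j}}{(n-j)!}\le t^j\,e\sqrt n\;t^{-n}e^{n(t-1)}.$$

The last step uses $n!\le e\sqrt n(n/e)^n$ and $(nt)^i/i!\le e^{nt}$. Now sum over $S$, using the triangle inequality in $L^2$ and $(1+1/n)^j\le e$. ∎

The exponential factors in these two lemmas combine into a standard Gaussian density.

**Lemma 4.3 (Decoupling)** *Let $p\sim N(0,I_l)$ be independent of $G$. The left side of (11) is at most*

$$O(m^5)\,\Pr\{p\in\mathcal P,\ (p,W_p)\in\mathcal B\}^{1/2}.$$

**Proof** Fix $p\in\mathcal P$ at which $D$ exists. For every $u$,

$$\|G\Pi u\|^2\le(1+1/n)\|Gu\|^2+(1+n)\|G\hat x\|^2(\hat x^\top u)^2.$$

The event $\|G\hat x\|^2\le2$ has probability at least $1/2$ and is independent of $W_p$. On it,

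$$W_p\preceq N+(1+1/n)G^\top G,\qquad N\equiv qq^\top+2(n+1)\hat x\hat x^\top.$$

Because $J_p$ is nonnegative and monotone on positive semidefinite matrices,

$$\|J_p(W_p)\|_{L^2}\le\sqrt2\,\bigl\|J_p\bigl(N+(1+1/n)G^\top G\bigr)\bigr\|_{L^2}.$$

If $D\succ0$, apply Lemma 4.2 with $A=\zeta(D^{-1}-I)+N$ and multiply by $\det D$. Since $\zeta\le t$ and $N$ has rank at most two,

$$\det D\,\det(A+tI)=\det\bigl(\zeta(I-D)+tD+D^{1/2}ND^{1/2}\bigr)\le t^l(1+\|N\|/t)^2.$$

The resulting bound extends to singular $D$ by continuity. Using $\|N\|=O(m)$ and $t^{-3}\le\eta^{-3}\le n$, we obtain

$$\pi_p\,\|J_p(W_p)\|_{L^2}\le O(m^4)\,(2\pi)^{-l/2}\exp\bigl(-\tfrac n2(1-2t+\|q\|^2)\bigr).$$

By (8), $1-2t+\|q\|^2=\|\hat x-q\|^2$. By (10), $n\|\hat x-q\|^2\ge\|p\|^2-O(1)$. So the right side is $O(m^4)$ times the standard Gaussian density at $p$.

Apply the Cauchy–Schwarz inequality in (11), first over $G$ and then over $p$. ∎

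The derivative of $P$ need not be continuous, so a bound at one point says nothing about any neighborhood of definite size. The next lemma overcomes this with a maximal inequality.

**Lemma 4.4 (All Small Scales)** *Let $0<\delta\le1$, let $p,\xi$ be independent $N(0,I_l)$ vectors, and put $u_\tau=P(p+\tau\xi)-P(p)$. Outside an event of probability $O(\Lambda/\delta)e^{-\delta^2n/288}$, if $p\in\mathcal P$ then for all $0<\tau\le\delta/(200\Lambda)$,*

$$\xi^\top u_\tau\le\tau(k+O(\delta n)),\qquad|x^\top u_\tau|=O(\tau\delta n),\qquad|p^\top u_\tau|=O(\tau\delta\sqrt{nm}).\tag{12}$$

**Proof** We first bound derivatives at a single point. Let

$$\mathcal P'=\{p:\ \|P(p)\|\le3\sqrt n,\ \ \|p\|\le12\sqrt m,\ \ p^\top P(p)\le k+\delta n\}.$$

Let $\mathcal N$ be the set of pairs $(p,\xi)$ with $p\in\mathcal P'$ for which $D$ does not exist or one of the following fails:

$$\xi^\top D\xi\le k+2\delta n,\qquad|P(p)^\top D\xi|\le\delta n,\qquad|p^\top D\xi|\le\delta\sqrt{nm}.\tag{13}$$

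Given $p\in\mathcal P'$, the last two conditions concern centered Gaussian variables of variance at most $9n$ and $144m$. Each fails with probability at most $2e^{-\delta^2n/288}$.

For the first condition we use a change of variables familiar from Gaussian analysis (Üstünel and Zakai, 2000). For $\lambda>0$, the map $p\mapsto p+\lambda P(p)$ is Lipschitz and injective. Lemma A.3 gives

$$\mathbb E\Bigl[\det(I+\lambda D)\exp\bigl(-\lambda p^\top P(p)-\tfrac{\lambda^2}2\|P(p)\|^2\bigr)\Bigr]\le1.$$

Define $\lambda'$ by $1-2\lambda'=(1+\lambda)^{-2}$, so that $\lambda'\ge\lambda-\frac32\lambda^2$. By convexity, $(1-2\lambda'a)^{-1/2}\le1+\lambda a$ for $a\in[0,1]$. Hence $\mathbb E_\xi\exp(\lambda'\xi^\top D\xi)\le\det(I+\lambda D)$, and

$$\mathbb E\exp\bigl(\lambda'\xi^\top D\xi-\lambda p^\top P(p)-\tfrac{\lambda^2}2\|P(p)\|^2\bigr)\le1.$$

If $p\in\mathcal P'$ and $\xi^\top D\xi>k+2\delta n$, the exponent is at least $\lambda\delta n-9\lambda^2n$. With $\lambda=\delta/18$, this event has probability at most $e^{-\delta^2n/36}$. Altogether $\Pr(\mathcal N)\le5e^{-\delta^2n/288}$.

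Now consider the measure-preserving flow

$$p_\theta=p\cos\theta+\xi\sin\theta,\qquad\xi_\theta=-p\sin\theta+\xi\cos\theta.$$

By Lemma A.4, outside an event of probability $(\Lambda/\delta)\Pr(\mathcal N)$, the flow spends at most a fraction $\delta/\Lambda$ of every interval $[0,\tau]$ in $\mathcal N$. We may also assume $\|\xi\|\le2\sqrt m$, which fails with probability at most $e^{-m/2}$.

Let $p\in\mathcal P$. By (10), $\|p_\theta\|$ and $\|\xi_\theta\|$ are at most $12\sqrt m$. Thus $p_\theta$, $\xi_\theta$ and $P(p_\theta)$ each move by at most $12\theta\sqrt m$ in time $\theta$. In particular, $p_\theta^\top P(p_\theta)\le k+168\,\theta m$, and $p_\theta\in\mathcal P'$ for $0\le\theta\le\delta/(200\Lambda)$.

By Fubini's theorem, almost surely $D_\theta=P'(p_\theta)$ exists for almost every $\theta$. Since $\|p_\tau-p-\tau\xi\|\le6\tau^2\sqrt m$,

$$\Bigl\|u_\tau-\int_0^\tau D_\theta\xi_\theta\,d\theta\Bigr\|\le6\tau^2\sqrt m.$$

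Up to errors $O(\tau^2m)=O(\tau\delta n)$, the three inner products in (12) are therefore the integrals over $[0,\tau]$ of

$$\xi_\theta^\top D_\theta\xi_\theta,\qquad P(p_\theta)^\top D_\theta\xi_\theta,\qquad p_\theta^\top D_\theta\xi_\theta.$$

These integrands are always $O(m)$, so times in $\mathcal N$ contribute $O(\tau m\delta/\Lambda)=O(\tau\delta n)$. At all other times (13) holds. This proves (12). ∎

For a sufficiently large absolute constant $c_2\ge1$, set

$$\Delta=\frac{\eta^{3/2}}{12K},\qquad\delta=\frac{\Delta}{2c_2},\qquad\mu_0=\frac{\Delta^2}{16},\qquad r_0=\frac{\delta\sqrt n}{400\Lambda},$$

and define the set on which growth fails:

$$\mathcal B=\{(p,M):\ u^\top Mu+2B_p(u)<\mu_0\|u\|^2\ \text{ for some }\|u\|<r_0\}.$$

This set is open, as one sees by fixing the point $x+u$ and using the continuity of $p\mapsto h(P(p))$.

**Lemma 4.5** *If $p\sim N(0,I_l)$ is independent of $G$, then*

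$$\Pr\{p\in\mathcal P,\ (p,W_p)\in\mathcal B\}=O(\Lambda/\delta)\,e^{-\delta^2n/288}.$$

**Proof** For $p\in\mathcal P$, let

$$T_p=\bigl\{u/\|u\|:\ 0<\|u\|<r_0,\ \ 2B_p(u)\le\mu_0\|u\|^2,\ \ |q^\top u|\le\sqrt{\mu_0}\,\|u\|\bigr\}.$$

If $(p,W_p)\in\mathcal B$, then $\|G\Pi\hat u\|<\sqrt{\mu_0}=\Delta/4$ for some $\hat u\in T_p$. Condition on $p$ and apply Lemma A.2 to the closure of $\Pi T_p$. Let $\xi\in\mathbb R^l$ and $\xi'\in\mathbb R^{n-1}$ be the Gaussian vectors of that lemma. It suffices to show that, outside an event of the stated probability, $p\in\mathcal P$ implies

$$\|\xi'\|\,\|\Pi\hat u\|-\xi^\top\Pi\hat u\ge\sqrt n\,\Delta/2,\qquad\forall\hat u\in T_p.\tag{14}$$

We may assume (12). By Gaussian concentration, we may also assume $\|\xi'\|\ge(1-\delta)\sqrt n$ and $|\xi^\top\hat x|\le\delta\sqrt n$.

*Step 1: an upper bound for $\xi^\top\hat u$.* Put $a_1=\hat x$ and $a_2=\Pi q/K$. These vectors are orthogonal and have norms at most one. By (8), $a_2$ is $\Pi p$ times a scalar of size at most $1/(4\sqrt m)$. So (10) and (12) give

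$$|a_i^\top u_\tau|=O(\tau\delta\sqrt n),\qquad i=1,2.\tag{15}$$

Define

$$\Psi(b)=\max_u\ b^\top u-\tfrac12\|u\|^2-B_p(u)/\zeta.$$

The maximizer is $P(p+b)-x=\nabla\Psi(b)$, and $\Psi(0)=0$. For large $c_2$ we have $k+O(\delta n)\le(1-\eta/2)n$. Integrating the first bound in (12) therefore gives $\Psi(\tau\xi)\le\frac12\tau^2(1-\eta/2)n$.

The maximand is 1-strongly concave. Thus for every $u$,

$$\tau\xi^\top u\le\tfrac12\tau^2(1-\eta/2)n+\tfrac12\|u\|^2+B_p(u)/\zeta-\tfrac12\|u-u_\tau\|^2.\tag{16}$$

By (15),

$$\|u-u_\tau\|^2\ge\sum_{i=1}^2\bigl(a_i^\top(u-u_\tau)\bigr)^2\ge\sum_{i=1}^2(a_i^\top u)^2-O(\tau\delta\sqrt n)\|u\|.$$

Take $u$ as in the definition of $T_p$, write $\hat u=u/\|u\|$, and set

$$y=\|\Pi\hat u\|,\qquad y_1=|a_2^\top\hat u|,\qquad Y=\sqrt{y^2-y_1^2+\mu_0/\eta}\ \in(0,2].$$

Because $\zeta\ge\eta$, the last three terms of (16) sum to at most $\frac12Y^2\|u\|^2+O(\tau\delta\sqrt n)\|u\|$. The choice $\tau=Y\|u\|/\sqrt n$ is at most $\delta/(200\Lambda)$, and it yields

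$$\xi^\top\hat u/\sqrt n\le(1-\eta/4)Y+O(\delta).$$

For large $c_2$, the left side of (14) divided by $\sqrt n$ is consequently at least

$$y-(1-\eta/4)Y-c_2\delta=y-(1-\eta/4)Y-\Delta/2.$$

*Step 2: $y-(1-\eta/4)Y\ge\Delta$.* If $|\hat x^\top\hat u|<1/2$, then $y\ge3/4$ and $Y\le y+\mu_0/\eta$. Hence

$$y-(1-\eta/4)Y\ge3\eta/16-\mu_0/\eta\ge\eta/8\ge\Delta.$$

Suppose instead that $|\hat x^\top\hat u|\ge1/2$. Since $q=t\hat x+Ka_2$ and $|q^\top\hat u|\le\sqrt{\mu_0}\le\eta/4$, we have $y_1\ge\eta/(4K)$. Therefore $\mu_0/\eta\le y_1^2/2$, and so $y^2\ge Y^2+y_1^2/2$. As $(1-\eta/4)^2+\eta/4\le1$, the Cauchy–Schwarz inequality gives

$$y\ge(1-\eta/4)Y+\sqrt{\eta/8}\;y_1\ge(1-\eta/4)Y+\Delta.$$

This proves (14). ∎

**Proof of Theorem 2.3** By Lemmas 4.3 and 4.5, the left side of (11) is at most $O(m^6)e^{-\delta^2n/576}$. Here $\delta^2$ is an absolute multiple of $\eta^3/\Lambda$. Take a union bound over the pairs $(s,\zeta)$, and add the probability that $\|E\|>K$.

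Outside the resulting event, (9) shows that every solution under consideration satisfies

$$F(x^*+u)-F(x^*)\ge\tfrac12\mu_0\|u\|^2\qquad\text{for }\|u\|\le\frac{\delta}{800\Lambda}\|x^*\|.$$

For small $c_0$ we have $\mu\le\mu_0$ and $\nu\le\delta/(800\Lambda)$. This gives (3) for $\|x-x^*\|\le\nu\|x^*\|$. Convexity along rays from $x^*$ gives it for all other $x$. ∎

## 5. Proof of Theorem 2.5

The passage from growth to an error bound and a linear rate follows known arguments (Wang and Lin, 2014; Drusvyatskiy and Lewis, 2018). We give it in order to track the constants. Convexity and (3) imply

$$\|g\|\ge\tfrac\mu2\min\{\|x-x^*\|,\nu\|x^*\|\},\qquad\forall g\in\partial F(x).\tag{17}$$

Let $x$ lie in the level set, and put $x^+=x-\nabla^+F(x)$. The vector $\nabla^+F(x)+\nabla f(x^+)-\nabla f(x)$ belongs to $\partial F(x^+)$ and has norm at most $(1+\rho)\|\nabla^+F(x)\|$.

If $\|x^+-x^*\|\le\nu\|x^*\|$, the error bound follows from (17) at $x^+$, the triangle inequality and $\mu_R\le\mu$. Otherwise (17) gives $\mu\nu\|x^*\|\le2(1+\rho)\|\nabla^+F(x)\|$, and hence

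$$\|x-x^*\|\le R\le2(1+\rho)\|\nabla^+F(x)\|/\mu_R.$$

For the rate, Definition 2.4 shows that

$$g=\frac{x^r-x^{r+1}+e^r}{\omega_r}+\nabla f(x^{r+1})-\nabla f(x^r)\in\partial F(x^{r+1}),$$

with $\|g\|\le(\rho+(1+\beta)/\underline\omega)\|x^r-x^{r+1}\|$. The iterates stay in the level set, so

$$\tfrac12\mu_R\|x^{r+1}-x^*\|^2\le F(x^{r+1})-F^*\le\|g\|\,\|x^{r+1}-x^*\|.$$

It follows that

$$F(x^{r+1})-F^*\le\frac{2\|g\|^2}{\mu_R}\le\phi\|x^r-x^{r+1}\|^2\le\frac\phi\gamma\bigl(F(x^r)-F(x^{r+1})\bigr).$$

Rearranging completes the proof. ∎

## 6. Discussions and Conclusions

For Gaussian $E$ and any convex $h$, the growth of (1) at its solution is controlled by the aspect ratio and the residual ratio. This gives feasible descent methods a linear rate with no Hoffman constant and no polyhedral assumption. In the SVM and regression models of Section 3, the rate is independent of the dimension from the first iteration and at every accuracy.

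The proof uses both the Gaussian law of $E$ and the quadratic form of the term containing it. It does not cover other random matrices or a general loss $g(Ex)$. The exponent of $\eta$ in $\mu$ is optimal. We do not claim this for the radius $\nu$ or for the powers of $\Lambda$ and $C$.

## Appendix A. Standard Tools

In Lemmas A.1 and A.2, $\Gamma$ is a $j\times l$ matrix with independent $N(0,1)$ entries.

**Lemma A.1 (Davidson and Szarek, 2001)** *For $b\ge0$, $\Pr\{\|\Gamma\|>\sqrt j+\sqrt l+b\}\le e^{-b^2/2}$. If $l\le j$, then also $\Pr\{\sigma_{\min}(\Gamma)<\sqrt j-\sqrt l-b\}\le e^{-b^2/2}$.*

**Lemma A.2 (Gordon, 1988; Thrampoulidis et al., 2015)** *Let $T\subset\mathbb R^l$ be compact, and let $\xi\in\mathbb R^l$ and $\xi'\in\mathbb R^j$ be independent standard Gaussian vectors. For every $b$,*

$$\Pr\Bigl\{\min_{u\in T}\|\Gamma u\|<b\Bigr\}\le2\Pr\Bigl\{\min_{u\in T}\bigl(\|\xi'\|\|u\|-\xi^\top u\bigr)\le b\Bigr\}.$$

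*In particular, if a cone has width at most $\sqrt j/2$, then $\|\Gamma u\|\ge\sqrt j\,\|u\|/4$ on it with probability $1-O(e^{-cj})$, for an absolute $c>0$.*

**Lemma A.3 (Area Formula; Evans and Gariepy, 1992)** *Let $\Phi$ be a locally Lipschitz map from an open subset of $\mathbb R^l$ to $\mathbb R^l$. For a Borel subset $S$ of its domain and a Borel function $g\ge0$,*

$$\int_{\Phi(S)}g\le\int_Sg(\Phi(p))\,|\det\Phi'(p)|\,dp,$$

*with equality if $\Phi$ is injective.*

**Lemma A.4 (Maximal Ergodic Inequality; Krengel, 1985)** *If $(T_\theta)$ is a jointly measurable, measure-preserving flow on a probability space and $Y\ge0$ is integrable, then for every $b>0$,*

$$\Pr\Bigl\{\sup_{\tau>0}\frac1\tau\int_0^\tau Y\circ T_\theta\,d\theta>b\Bigr\}\le\frac{\mathbb EY}b.$$

**Lemma A.5** *Under Assumption 3.1 with $d\le n$ and $l\le\Lambda_0n$, the strictly lower triangular part of $Q$ has norm $O(\Lambda_0)$ with probability at least $1-e^{-n}$.*

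**Proof** The labels conjugate this matrix by a diagonal sign matrix, so they can be ignored. For unit vectors $a,b$, the sum $\sum_{i>j}a_ib_jz_i^\top z_j$ is a centered quadratic form in standard Gaussian variables. Its matrix has Frobenius norm at most $\sqrt{2/n}$ and spectral norm at most $1/n$.

By the Hanson–Wright inequality (Vershynin, 2018), the sum exceeds $s\ge1$ with probability at most $2e^{-cns}$. Let $a$ and $b$ range over a $1/4$-net of the sphere of size at most $9^l$. The norm is at most twice the maximum over the net. Taking $s$ to be a large multiple of $\Lambda_0$ completes the proof. ∎

## Appendix B. Proof of the Kac–Rice Inequality (Lemma 4.1)

We argue directly from the area formula, so no smoothness or nondegeneracy is needed.

*The law of $W$ given $Wx$.* Fix $x\ne0$. The vector $Ex$ is independent of $E\Pi$. Rotate the rows of $E$ so that $Ex$ points along the first axis. The first row becomes $(Wx)^\top/\sqrt{x^\top Wx}$, and the other rows form an independent copy of $G\Pi$. Given $Wx=y$, the matrix $W$ therefore has the law of

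$$W_{x,y}=\frac{yy^\top}{x^\top y}+\Pi G^\top G\,\Pi.$$

Moreover, $t^2=x^\top Wx/\|x\|^2$ has the law of $\chi_n^2/n$. Given $t$, the vector $\Pi Wx$ is centered Gaussian with covariance $(t^2\|x\|^2/n)\Pi$. So $Wx$ has a continuous density $\varrho_x$ on $\{y:x^\top y>0\}$.

By Stirling's inequality, the density of $\chi_n^2/n$ at $t^2$ is at most $\sqrt n\,t^{n-2}e^{n(1-t^2)/2}$. For $p\in\mathcal P$ we have $W_{x,-v}=W_p$ and $\|\Pi q\|^2=\|q\|^2-t^2$. Using $\|x\|\ge\sqrt n$, we get

$$\varrho_x(-v)\le\frac{\sqrt n}{\|x\|}\,t^{n-2}e^{n(1-t^2)/2}\Bigl(\frac{2\pi t^2\|x\|^2}{n}\Bigr)^{-\frac{l-1}2}e^{-n(\|q\|^2-t^2)/2}\le\pi_p.\tag{18}$$

*Solving for one row.* Let $a^\top$ be the first row of $E$, let $\varphi$ be its density, and write $W=aa^\top+W'$. On the event in (11) we have $Ex\ne0$. Permuting rows or changing their signs does not change $W$. At the cost of a factor $2n$, we may therefore also require $a^\top x>0$.

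Fix $W'$. The conditions $Wx=y$ and $a^\top x>0$ hold exactly when $x^\top(y-W'x)>0$ and

$$a=\frac{y-W'x}{b},\qquad b=\sqrt{x^\top(y-W'x)}.\tag{19}$$

Then $b=a^\top x$. Differentiating $(a^\top x)a+W'x=y$ gives

$$(bI+ax^\top)\,da=dy-W\,dx,\qquad\det(bI+ax^\top)=2b^l.\tag{20}$$

Substitute $x=P(p)$ and $y=-v$. The resulting map $p\mapsto a$ is locally Lipschitz on the open set where it is defined. By (20), its absolute Jacobian is

$$\frac{|\det(\zeta(I-D)+WD)|}{2b^l}=\frac{J_p(W)}{2b^l}.$$

The equality follows by conjugating with $D^{1/2}$ when $D\succ0$, and by continuity otherwise.

For a Borel function $H\ge0$, define

$$I_H(x,y)=\mathbb E_{W'}\Bigl[H(aa^\top+W')\,\frac{\varphi(a)}{2b^l}\Bigr].$$

Here $a$ and $b$ are given by (19), and the integrand is zero when $x^\top(y-W'x)\le0$. By Lemma A.3 and Fubini's theorem, the left side of (11) is at most

$$2n\int_{\mathcal P}I_{H_p}(x,-v)\,dp,\qquad H_p(M)=J_p(M)\,1_{\mathcal B}(p,M).\tag{21}$$

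*Identifying the integrand.* Keep $x$ fixed and change variables from $a$ to $y$ using (20). For every Borel set $U\subset\{y:x^\top y>0\}$,

$$\int_UI_H(x,y)\,dy=\mathbb E\bigl[H(W);\ a^\top x>0,\ Wx\in U\bigr]=\frac12\int_U\varrho_x(y)\,\mathbb EH(W_{x,y})\,dy.$$

If $H$ is bounded and continuous, the last integrand is continuous in $y$, and $I_H(x,\cdot)$ is lower semicontinuous by Fatou's lemma. Equality almost everywhere then implies

$$I_H(x,y)\le\tfrac12\varrho_x(y)\,\mathbb EH(W_{x,y})\qquad\text{for every }y\text{ with }x^\top y>0.$$

Both sides integrate $H$ against finite Borel measures, so the inequality extends to every Borel $H\ge0$. Substituting it into (21) and using (18) proves (11). ∎

## References

A. Agarwal, S. Negahban, and M. J. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Annals of Statistics*, 40, 2012.

I. Anagnostides and T. Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis. arXiv:2410.21636, 2024.

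K. Asgari, A. Montanari, and B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv preprint, 2025.

M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Transactions on Information Theory*, 58, 2012.

P. C. Bellec. Out-of-sample error estimation for M-estimators with convex penalty. *Information and Inference*, 12, 2023.

P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49, 2021.

M. Celentano, Z. Fan, and S. Mei. Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization. *Annals of Statistics*, 51, 2023.

M. Celentano, A. Montanari, and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Annals of Statistics*, 51, 2023.

D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.

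K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

D. Drusvyatskiy and A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. *Mathematics of Operations Research*, 43, 2018.

A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM Journal on Matrix Analysis and Applications*, 9, 1988.

R. Eghbali and M. Fazel. Decomposable norm minimization with proximal-gradient homotopy algorithm. *Computational Optimization and Applications*, 66, 2017.

L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

E. Gladin and E. Ibodova. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240, 2026.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Springer, 1988.

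C.-J. Hsieh, K.-W. Chang, C.-J. Lin, S. S. Keerthi, and S. Sundararajan. A dual coordinate descent method for large-scale linear SVM. In *ICML*, 2008.

U. Krengel. *Ergodic Theorems*. De Gruyter, 1985.

Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: A general approach. *Annals of Operations Research*, 46, 1993.

L. Miolane and A. Montanari. The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Annals of Statistics*, 49, 2021.

S. Oymak, B. Recht, and M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. *IEEE Transactions on Information Theory*, 64, 2018.

C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. In *COLT*, 2015.

A. S. Üstünel and M. Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

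P.-W. Wang and C.-J. Lin. Iteration complexity of feasible descent methods for convex optimization. *Journal of Machine Learning Research*, 15:1523–1548, 2014.

L. Xiao and T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM Journal on Optimization*, 23, 2013.

Z. Zhou and A. M.-C. So. A unified approach to error bounds for structured convex optimization problems. *Mathematical Programming*, 165, 2017.
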